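# Comparing Two Coordinates of the Center of a Rational Polytope Is PosSLP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=\{x: Ax\ge b\}$ be a bounded polytope with rational data and a strictly feasible point. Its analytic center $\omega$ can be approximated in polynomial time. We show that deciding on which side of a rational hyperplane $\omega$ lies is complete, under polynomial-time many-one reductions, for $\mathrm P^{\mathrm{PosSLP}}$. This is the class of problems with binary input that can be solved with polynomially many exact arithmetic operations. Completeness persists when $P$ is the stable set polytope of a bipartite graph of bounded degree and we only ask which of two coordinates of $\omega$ is larger. For general rational polytopes two more tests are complete: comparing the potential gap of a point with the logarithm of a rational number, and deciding membership in a Hessian ellipsoid around $\omega$ whose radius is part of the input.

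## §1. Introduction

Let $A$ be a rational $m\times n$ matrix and $b$ a rational vector. We assume that $P=\{x:Ax\ge b\}$ is bounded and that $Ax>b$ has a solution. Write $s_i(x)=a_i^Tx-b_i$. The center $\omega$ of $P$ [10, 12] maximizes

$$F(x)=\sum_{i=1}^m\ln s_i(x).$$

As in Vaidya [15], we put

$$f(x)=F(\omega)-F(x),\qquad \Psi_i(x)=\frac{s_i(x)}{s_i(\omega)}-1,\qquad \Sigma(\delta)=\Big\{x:\sum_{i=1}^m\Psi_i(x)^2\le\delta^2\Big\}.$$

The equation $\nabla F(\omega)=0$ gives $\sum_i\Psi_i(x)=0$ for every $x$.

Starting from a point with $f(x_{\rm init})\le M$, Vaidya's method reaches $f\le\theta$ in $O(M+\log(1/\theta))$ steps. Its analysis depends on the value of $f$ at the current point and on whether that point is in $\Sigma(\delta)$. The method itself never has to determine either. We ask what it would cost to answer such questions exactly. Given rational $w,w_0,x_0,\mu>0$ and $\delta^2$, consider the following.

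- **(A)** Is $w^T\omega>w_0$?
- **(B)** Is $f(x_0)\le\ln\mu$? Here $x_0$ is strictly feasible.
- **(C)** Is $x_0\in\Sigma(\delta)$?

A *straight-line program* computes an integer from the constant 1 by additions, subtractions and multiplications. PosSLP is the problem of deciding whether this integer is positive. By [1], $\mathrm P^{\mathrm{PosSLP}}$ is the class of binary languages decidable in polynomial time by a machine that performs exact arithmetic and comparisons at unit cost and has only the constants 0 and 1. The class contains the sum of square roots problem and identity testing for arithmetic circuits. To our knowledge it is neither known to lie in NP nor known to differ from P.

The *stable set polytope* of a bipartite graph without isolated vertices is given by $x_u\ge0$ for each vertex and $x_u+x_v\le1$ for each edge. This system is totally unimodular and has no redundant inequality.

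**Theorem 1.** *Each of* (A), (B) *and* (C) *is complete for $\mathrm P^{\mathrm{PosSLP}}$ under polynomial-time many-one reductions. Question* (A) *remains complete when it has the form "is $\omega_u>\omega_v$?" and $P$ is the stable set polytope of a bipartite graph whose degrees are bounded by a suitable absolute constant.*

**Theorem 2.** *For a bipartite stable set polytope with $m$ inequalities, two unequal coordinates of $\omega$ differ by at least $2^{-2^{O(m)}}$. For infinitely many $m$ there is such a polytope, from a graph of bounded degree, in which two coordinates differ by a positive amount at most $2^{-2^{\Omega(m)}}$.*

So any polynomial-time decision procedure with exact arithmetic, branching included, can be replaced by one comparison at the center of a polytope specified by an unweighted graph. In linear programming, polynomially many digits of an approximate solution lead to an exact one. Theorem 2 shows unconditionally that exponentially many digits can be needed to separate two coordinates of the center.

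Our hard instances of (B) and (C) are not stable set polytopes, and those of (C) have $\delta$ close to $m$. For the range $\delta<1$ used in [15] we prove only membership in $\mathrm P^{\mathrm{PosSLP}}$, and we leave hardness open.

Earlier algorithms approximate $\omega$. Their dependence on $M$ can now be removed, since linear programming has a strongly polynomial algorithm [8] (see also [17]), and averaging one maximizer of each $s_i$ gives a point with $f\le m\ln m$. The exact center has been studied algebraically. The complex critical points of $F$ are the centers of the bounded regions of the hyperplane arrangement [5, 16], and there may be exponentially many. We know of no previous hardness result for $\omega$. Computing the centroid is #P-hard [9], and exact semidefinite feasibility is PosSLP-hard [13].

The closest result in form is that of Etessami, Stewart and Yannakakis [6], who show that comparing the extinction probability of a branching process with a rational number is equivalent to PosSLP. Our upper bound follows the same plan as theirs, which goes back to Tiwari [14]: combine Newton's method with a separation bound. The main new step is the lower bound. It uses the parity gadget of Cai, Fürer and Immerman [4], which we show makes the center multiply small differences of coordinates.

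## §2. Exact Computation at the Center

We begin with the upper bound. At an interior point $x$, let $\eta$ and $H$ be the gradient and Hessian of $f$, let $\xi=H^{-1}\eta$, and let $\lambda(x)=(\eta^T\xi)^{1/2}$. The first lemma collects known estimates [11, 15] in a form that needs only rational operations.

**Lemma 1.** *Let $x$ be an interior point and $\lambda=\lambda(x)$.*

(1) *If $\lambda>1/4$, then $x-\xi/(2+\lambda^2)$ is interior, and moving there lowers $f$ by at least $1/66$.*

(2) *If $\lambda\le1/4$, then $x-\xi$ is interior, $\lambda(x-\xi)\le\lambda^2$, and $|s_i(\omega)/s_i(x)-1|\le2\lambda$ for all $i$.*

Each of our questions is answered by the sign of $R(\omega)$, where $R(x)$ is, respectively,

$$w^Tx-w_0,\qquad \prod_i\frac{s_i(x)}{s_i(x_0)}-\mu,\qquad \sum_i\Big(\frac{s_i(x_0)}{s_i(x)}-1\Big)^2-\delta^2 .$$

Let $L$ be the binary length of the input together with a rational interior point $x_{\rm init}$.

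**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $q=\lceil C(m+\log L)\rceil$ and $G=2^{2^q}$. Then $R(\omega)=0$ or $|R(\omega)|\ge1/G$. Moreover $|R(x)-R(\omega)|\le G\lambda(x)$ whenever $\lambda(x)\le1/4$.*

These lemmas give the following procedure, in which $\xi$ and $\lambda^2$ are recomputed at every step.

> **Algorithm Exact-Sign**
> $x:=x_{\rm init}$; compute $G$ by $q$ squarings;
> **while** $\lambda^2>1/16$ **do** $x:=x-\xi/(2+\lambda^2)$;
> **repeat** $q+1$ **times** $x:=x-\xi$;
> **if** $|R(x)|\le G^{-3}$ **then** return $0$ **else** return the sign of $R(x)$;
> **end Exact-Sign**

At the end $\lambda\le G^{-4}$, so $|R(x)-R(\omega)|\le G^{-3}$ and the answer is correct. There are $O(M+m+\log L)$ steps of $O(mn^2+n^3)$ operations each. Linear programming [7] checks our assumptions on $P$ in polynomial time and supplies an $x_{\rm init}$ of polynomial length, for which $M$ is polynomially bounded. Hence (A), (B) and (C) belong to $\mathrm P^{\mathrm{PosSLP}}$.

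For the lower bound we first remove branching. The tool is the scaled Newton iteration for the sign function, familiar in numerical linear algebra [3]. We claim no priority for this consequence of it.

**Lemma 3.** *Every language in $\mathrm P^{\mathrm{PosSLP}}$ has a polynomial-time many-one reduction to* PosSLP.

Next we put programs in a regular form. A *network* consists of *cells* arranged in levels $0,1,\dots,D$, with two cells in level 0. Each cell $g$ of a level $k\ge1$ has a *window*, which is a set of between two and five cells of level $k-1$. For every unordered pair $\{h,h'\}$ of distinct cells in its window, $g$ has a coefficient $c(g;h,h')\in\{-1,0,1\}$.

We require *regularity*: for each $k\ge1$, the windows of the cells of level $k$ have equal size, and all cells of level $k-1$ lie in the same number of these windows, at most five. The *value* $\nu(g)$ is 1 in level 0, and in later levels it is

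$$\nu(g)=\sum_{\{h,h'\}}c(g;h,h')\,\nu(h)\nu(h').$$

**Lemma 4.** *From a straight-line program for an integer $N$ one can construct in polynomial time a network in which a specified cell of the last level has value $2N-1$.*

We associate a bipartite graph with a network. Every cell $g$ gives two *left* vertices, $g_+$ and $g_-$. A *gadget of sign $\sigma=\pm1$* on distinct cells $g,h,h'$ consists of four new *right* vertices. There is one for each triple of signs with $\alpha\beta\gamma=-\sigma$, and it is adjacent to $h_\alpha$, $h'_\beta$ and $g_\gamma$. For each cell $g$ and each pair $\{h,h'\}$ in its window, we insert two gadgets whose signs add up to $2c(g;h,h')$.

Finally we attach $K$ pendant vertices to every left vertex, and one more to each of the two vertices $g_-$ of level 0. A cell belongs to at most 60 gadgets, so every degree is at most $K+121$.

Let $\omega$ be the center of the stable set polytope of this graph. We use the following notation.

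- $d_g=(\omega_{g_+}-\omega_{g_-})/2$.
- $\Delta_k$ is the largest difference between the coordinates of two left vertices of level $k$.
- $\pi_k$ is the largest value of $|d_hd_{h'}|$ over distinct cells $h,h'$ of level $k-1$.

The main lemma says that the numbers $d_g$ nearly obey the recursion for $\nu$, up to a factor common to each level.

**Lemma 5.** *There is an absolute constant $K$ for which every network has the following properties.*

(1) *$1/8\ge\Delta_0\ge\Delta_1\ge\cdots$. If level $k-1$ has only two cells, then $\Delta_k\le\Delta_{k-1}^2$.*

(2) *$d_g>0$ for both cells of level 0.*

(3) *For each level $k\ge1$ there is $\kappa_k>0$ such that all its cells $g$ satisfy*

$$\Big|\frac{d_g}{\kappa_k}-\sum_{\{h,h'\}}c(g;h,h')\,d_hd_{h'}\Big|\le\Delta_{k-1}^{1/3}\,\pi_k .$$

Apply this first to a *chain*: levels $0,\dots,T$ with two cells each and all coefficients 1. By (2) and (3), induction gives $d_g>0$ throughout the chain. By (1), $\Delta_T\le8^{-2^T}$. The polytope has $m=\Theta(T)$ inequalities, which proves the second part of Theorem 2. The first part follows from Lemma 2, since $L$ is polynomial in $m$ for these polytopes.

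Now take the network of Lemma 4, with last level $D$. Put $T=2D+3$ and place a chain in front of the network, identifying its old level 0 with level $T$ of the chain. No value changes. As before, the two cells $h,h'$ of level $T$ have $d_h,d_{h'}>0$, and

$$\Delta_{k-1}^{1/3}\le\varepsilon:=2^{-2^T}\qquad\text{for all }k>T.$$

Define positive scales by $\rho_{T+1}=\kappa_{T+1}d_hd_{h'}$ and $\rho_k=\kappa_k\rho_{k-1}^2$ for $k>T+1$. Let $E_k$ be the maximum of $|d_g/\rho_k-\nu(g)|$ over level $k$. By (3), $E_{T+1}\le\varepsilon$.

A window contains at most ten pairs, so every cell satisfies $|\nu(g)|+1\le B:=10^{2^D}$. As long as $E_{k-1}\le1$, property (3) gives

$$E_k\le20BE_{k-1}+\varepsilon B^2 .$$

Since $(21B^2)^D\le2^{10D2^D}<1/\varepsilon$, induction yields

$$E_{T+j}\le\varepsilon(21B^2)^j<1\qquad(1\le j\le D).$$

The specified cell $g$ has the nonzero integer value $2N-1$, so $d_g$ has the sign of $2N-1$. Thus $\omega_{g_+}>\omega_{g_-}$ if $N>0$, and $\omega_{g_+}<\omega_{g_-}$ otherwise. With Lemma 3, this proves Theorem 1 for (A). No tie occurs in these instances, so the last lemma supplies the rest of the theorem.

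**Lemma 6.** *Given a bipartite stable set polytope with center $\omega$ and two vertices $u,v$ of its graph, one can construct in polynomial time an instance of* (B) *and an instance of* (C), *each with the answer yes exactly when $\omega_u\ge\omega_v$.*

## §3. Proofs of Lemmas

Two auxiliary facts come first. One describes a vertex of degree three, and the other shows that certain changes to the potential cannot move the center across a hyperplane.

**Lemma 7.** *For $z\in R^3$ near 0, let $y(z)$ be the unique root in $(0,1-\max_jz_j)$ of*

$$\frac1y=\sum_{j=1}^3\frac1{1-y-z_j},\tag{1}$$

*and put $\chi(z)=1/(1-y(z)-z_1)$. Then $\chi$ is analytic near 0 and symmetric in $z_2,z_3$. With subscripts denoting partial derivatives, $\chi_{23}(0)=40/243$.*

PROOF. The left side of (1) has negative derivative in $y$ and the right side has positive derivative. So the root is unique and depends analytically on $z$. Symmetry is clear.

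At $z=0$ we have $y=1/4$. One differentiation of (1) gives $-16y_j=\frac{16}9(3y_j+1)$, so $y_j=-1/12$. Differentiating in both $z_2$ and $z_3$ gives

$$\frac{128}{144}-16y_{23}=\frac{128}{27}\cdot\frac{1-11-11}{144}+\frac{16}3y_{23},$$

so $y_{23}=2/27$. Therefore

$$\chi_{23}(0)=\frac{128}{27}y_2y_3+\frac{16}9y_{23}=\frac8{243}+\frac{32}{243}=\frac{40}{243}.\qquad∎$$

**Lemma 8.** *Let $t$ be a linear function. Let $\phi$ be a real function on an interval containing $t(P)$ and 0, with $\phi\le0$, $\phi(0)=0$ and $\phi(\tau)=O(\tau^2)$ near 0. If $x'$ maximizes $F(x)+\phi(t(x))$ over the interior of $P$, then $t(x')$ and $t(\omega)$ have the same sign, zero included.*

PROOF. If $t(\omega)=0$, then $\omega$ is the only maximizer. Suppose $t(\omega)\ne0$ and that the signs differ. Then $x'\ne\omega$. By concavity $F$ increases strictly along the segment from $x'$ to $\omega$, with positive initial slope.

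If $t(x')=0$, a short step along the segment gains to first order in $F$ and loses only to second order in $\phi$. If $t(x')t(\omega)<0$, the point of the segment where $t=0$ has larger $F$ and no smaller $\phi$. Both cases contradict the choice of $x'$. ∎

We now turn to the lemmas of Section 2, in order.

PROOF OF LEMMA 1. Let $S=\operatorname{diag}(s_i(x))$ and $\ell=-S^{-1}A\xi$. This vector is the orthogonal projection of the all-ones vector $\mathbf 1$ onto the range of $S^{-1}A$. Hence

$$\sum_i\ell_i=\|\ell\|^2=\lambda^2,\qquad s_i(x-t\xi)=s_i(x)(1+t\ell_i).$$

(1) For $t=1/(2+\lambda^2)$ we have $|t\ell_i|\le1/2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the potential $F$ rises by at least $t(1-t)\lambda^2\ge t\lambda^2/2\ge1/66$.

(2) The new point is interior because $|\ell_i|\le1/4$. By the projection property,

$$\lambda(x)=\min\{\|\mathbf 1-Sy\|:A^Ty=0\},$$

and the minimum is attained at $y_i=(1-\ell_i)/s_i(x)$. Using the same $y$ at $x-\xi$ gives $\lambda(x-\xi)\le(\sum_i\ell_i^4)^{1/2}\le\lambda^2$.

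Put $r_i=s_i(\omega)/s_i(x)-1$. The vector $r$ is in the range of $S^{-1}A$, so $\sum_ir_i=\ell^Tr\le\lambda\|r\|$. Also $\sum_ir_i/(1+r_i)=-\sum_i\Psi_i(x)=0$, so

$$\sum_ir_i=\sum_i\frac{r_i^2}{1+r_i}\ge\frac{\|r\|^2}{1+\|r\|}.$$

Thus $\|r\|\le\lambda/(1-\lambda)\le2\lambda$. ∎

PROOF OF LEMMA 2. We use the following case of quantifier elimination [2, Theorem 14.16]. Suppose an existential formula over the reals has $k$ quantified variables and one free variable, and its polynomials have degree at most two and integer coefficients of length at most $\tau$. Then it is equivalent to a quantifier-free formula whose integer coefficients have length $\tau2^{O(k)}$.

The conditions $y_is_i(x)=1$, $y_i>0$ and $A^Ty=0$ determine $x=\omega$. Add variables for the partial products in (B). This defines the single number $R(\omega)$ by such a formula, with $k=O(m)$ and $\tau=L^{O(1)}$. A number defined in this way must be a root of a nonzero polynomial in the quantifier-free formula. Cauchy's bound on nonzero roots gives the first assertion.

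For the second, note that $s_i(\omega)\ge s_i(x_{\rm init})/m$, because the positive numbers $1+\Psi_i(x_{\rm init})$ add up to $m$. Also, the vertices of $P$ have polynomial length. By Lemma 1(2), all slacks on the segment from $x$ to $\omega$ therefore lie between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$.

Since $A$ has full column rank, each $R$ can be written as a function of the slacks whose partial derivatives in this range are at most $2^{L^{O(1)}}$ in absolute value. Lemma 1(2) now gives $|R(x)-R(\omega)|\le2^{L^{O(1)}}\lambda(x)$. ∎

PROOF OF LEMMA 3. Fix an input, and simulate the oracle machine by a Boolean circuit of polynomial size with oracle gates. We may assume that every query is a program of one fixed length, presented by selector bits. The bit $\beta_{i,j,k,\circ}$ is 1 when instruction $i$ is $v_i=v_j\circ v_k$. The query is then evaluated by

$$v_0=1,\qquad v_i=\sum_{j,k<i}\ \sum_{\circ\in\{+,-,\times\}}\beta_{i,j,k,\circ}\,(v_j\circ v_k).$$

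Boolean gates can be built from $1-vv'$. We obtain a program with $S\ge1$ instructions, each one being $+$, $-$, $\times$ or $\mathrm{pos}$, where $\mathrm{pos}(v)$ is 1 if $v>0$ and 0 otherwise. Its output is the answer bit. All its values are integers of absolute value at most $B_S$, where $B_k=2^{2^k}$.

The map

$$z\mapsto\frac{z+1/z}{2B_{k-1}}$$

sends $[1/B_k,B_k]$ into $[1/B_{k-1},B_{k-1}]$. Apply these maps for $k=S+1,\dots,1$ to reach $[1/2,2]$. Then iterate $z\mapsto(z+1/z)/2$, which squares $(z-1)/(z+1)$. All the maps are odd. So $O(S)$ arithmetic operations compute a function $Z$ with

$$|Z(z)-\operatorname{sgn}z|\le\varepsilon_0:=\tfrac14(3B_S)^{-S}\qquad\text{for }B_S^{-2}\le|z|\le B_S^2 .$$

Replace each $\mathrm{pos}(v)$ by $(1+Z(2v-1))/2$. Suppose all errors so far are at most $E\le1/4$. An arithmetic instruction then has error at most $3B_SE$. At a replaced instruction, the argument of $Z$ has the correct sign and its absolute value is in $[1/2,2B_S+2]$, so the error is at most $\varepsilon_0$. By induction every error is at most $(3B_S)^S\varepsilon_0=1/4$, and no division by zero occurs.

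Thus the machine accepts exactly when the new output $v$ has $2v-1>0$. Eliminate divisions by carrying a numerator and a denominator for every value. The product of the two for $2v-1$ is the required instance of PosSLP. ∎

PROOF OF LEMMA 4. Extend the program so that it computes $2N-1$, and let $S$ be its length. We first double the width of the network repeatedly. To do so, split a level into pairs and make each pair the window of four new cells, with coefficient 1. Stop at the first width $J\ge2S+6$. All values so far are 1.

Index each further level by the integers modulo $J$, and give position $i$ the window $\{i-2,\dots,i+2\}$. Regularity holds. An odd position $i$ always takes the product of positions $i$ and $i+2$, so it keeps the value 1.

The even positions form a ring of at least $S+3$ registers. Using an adjacent odd position as a factor, a register can in one level keep its value, copy a neighboring register, or take the sum or difference of its two neighboring registers. It can also take their product. In particular, adjacent registers can exchange values.

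To execute an instruction, use exchanges to bring its operands to the two sides of an unused register, first making a copy if the operands coincide. This takes $O(J)$ levels, so the network has polynomial size. ∎

PROOF OF LEMMA 5. All $O$-constants in this proof are independent of $K$ and of the network, and $K$ is taken sufficiently large. At every vertex $u$ the center satisfies

$$\frac1{\omega_u}=\sum_{v\sim u}\frac1{1-\omega_u-\omega_v}.$$

A pendant neighbor of $u$ has coordinate $(1-\omega_u)/2$ and contributes $2/(1-\omega_u)$ to this sum. So $\omega_u\le1/(2K)$ for every left vertex, and Lemma 7 applies to all the right vertices of degree three.

Put $p(z)=1/z-2K/(1-z)$. The equation at a left vertex becomes

$$p(\omega_u)=e_u+\sum\chi(\omega_u,\omega_v,\omega_{v'}).\tag{2}$$

The sum has one term for each degree-three neighbor of $u$, whose other neighbors are $v$ and $v'$. The term $e_u$ is $2/(1-\omega_u)$ at the two vertices with an extra pendant, and is zero elsewhere.

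The right side of (2) is $O(1)$, so $1/\omega_u=2K+O(1)$. All left coordinates therefore lie in an interval of length $O(K^{-2})$, on which

$$-p'=4K^2+O(K),\qquad p''=O(K^3).\tag{3}$$

In particular $\Delta_k=O(K^{-2})$ for all $k$, and $\Delta_0\le1/8$.

Call a gadget containing a cell of level $k$ *incoming* for that cell if its other two cells are in level $k-1$. Otherwise its other cells are in levels $k$ and $k+1$, and we call it *outgoing*. By regularity, all cells of a level have the same number of incoming gadgets and the same number of outgoing gadgets.

*Part (1).* Subtract equations (2) for two left vertices of a level $k\ge1$, pairing incoming terms with incoming terms and outgoing with outgoing. This gives

$$K^2\Delta_k=O(\Delta_{k-1}+\Delta_k+\Delta_{k+1}),\tag{4}$$

where $\Delta_{k+1}=0$ if $k$ is the last level. Induction from the last level downward shows that $\Delta_k\le\Delta_{k-1}$.

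Write $\bar g=(\omega_{g_+}+\omega_{g_-})/2$. Suppose level $k-1$ consists of $h$ and $h'$ alone. An incoming gadget contributes two terms to (2) at a vertex $u$ of level $k$. Their last two arguments are placed symmetrically about $(\bar h,\bar h')$. Their sum is therefore

$$2\chi(\omega_u,\bar h,\bar h')+O(\Delta_{k-1}^2).$$

So $\Delta_{k-1}$ may be replaced by $\Delta_{k-1}^2$ in (4), and $\Delta_k\le\Delta_{k-1}^2$.

*Part (2).* For any cell $g$, subtract (2) at $g_-$ from (2) at $g_+$. A gadget of sign $\sigma$ on $g,h,h'$ contributes

$$\sum_{\alpha\beta\gamma=-\sigma}\gamma\,\chi(\bar g+\gamma d_g,\ \bar h+\alpha d_h,\ \bar h'+\beta d_{h'}).$$

With the first argument replaced by $\bar g$, this sum is $-\sigma$ times a mixed second difference. By the mean value theorem, the whole contribution equals

$$4\chi_1(\zeta)\,d_g-4\sigma\chi_{23}(\zeta')\,d_hd_{h'},$$

where $\zeta$ and $\zeta'$ lie in the box spanned by the three pairs of coordinates. The left side of the subtracted equation is $2p'(z_g)d_g$, for some $z_g$ between $\omega_{g_-}$ and $\omega_{g_+}$. We obtain the exact relation

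$$\Lambda_gd_g=\frac{e_{g_-}}4+\sum\sigma\chi_{23}(\zeta')\,d_hd_{h'},\qquad \Lambda_g=-\tfrac12p'(z_g)+\sum\chi_1(\zeta).\tag{5}$$

Both sums run over the gadgets containing $g$. By (3), $\Lambda_g=2K^2+O(K)$. In level 0 the right side of the first equation is at least $1/2-O(K^{-4})$, so $d_g>0$.

*Part (3).* Fix $k\ge1$, and let $r_k$ be the largest $|d_g|$ in level $k$. In (5) the incoming gadgets contribute $O(\pi_k)$ and the outgoing gadgets contribute $O(r_k\Delta_{k+1})$. Hence

$$r_k=O(\pi_k/K^2),\tag{6}$$

and the outgoing contribution is $O(\Delta_{k-1}\pi_k)$.

Let $\Lambda$ be the value of $\Lambda_g$ at one fixed cell of level $k$. By regularity, (3) and part (1), every cell of the level has

$$\Lambda_g=\Lambda+O(K^3\Delta_{k-1}).$$

Similarly, the factors $\chi_{23}(\zeta')$ of all incoming gadgets of the level equal $\Gamma+O(\Delta_{k-1})$ for a single number $\Gamma$. By Lemma 7, $\Gamma=40/243+O(1/K)$.

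The two gadgets on $g,h,h'$ have signs adding up to $2c(g;h,h')$. So (5) and (6) give

$$\Lambda d_g=2\Gamma\sum_{\{h,h'\}}c(g;h,h')\,d_hd_{h'}+O(K\Delta_{k-1}\pi_k).$$

Set $\kappa_k=2\Gamma/\Lambda>0$ and divide by $2\Gamma$. Since $K\Delta_{k-1}^{2/3}=O(K^{-1/3})$, the error is at most $\Delta_{k-1}^{1/3}\pi_k$ for large $K$. ∎

PROOF OF LEMMA 6. Let $P$ be the given polytope, with $m\ge3$ inequalities. Put $t(x)=(x_u-x_v)/4$, so that $|t|\le1/4$ on $P$.

*Case 1. Question* (B). Form two systems $P_+$ and $P_-$ by adding to $P$ the inequality $1\pm2t(x)\ge0$ and two copies of $1\mp t(x)\ge0$. Their potentials are

$$F_\pm=F+\ln(1-3t^2\pm2t^3).$$

By Lemma 8, at both centers $t$ has the sign of $t(\omega)$. At every point, $F_+-F_-$ has the sign of $t$. Evaluating each potential at the other's center shows that $\max F_+-\max F_-$ has the sign of $t(\omega)$.

Let $P_+$ have data $A',b'$ and center $\omega'$, and put $s'=A'\omega'-b'$. Define

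$$Q=\{y\ge0:\ A'^Ty=0,\ -b'^Ty=m+3\}.$$

Every $y\in Q$ satisfies $\sum_is_i'y_i=m+3$. So $Q$ is bounded, and the inequality of arithmetic and geometric means gives $\sum_i\ln y_i\le-\max F_+$. Equality holds at the point $y_i=1/s_i'$, which belongs to $Q$.

Parametrize the solutions of the equations of $Q$ rationally, so that its slacks are the $y_i$. The maximum potential of $P_-\times Q$ is then $\max F_--\max F_+$. Find a rational strictly feasible point $x_0$ of this product, and let $\mu$ be the reciprocal of the product of its slacks. For this polytope,

$$f(x_0)-\ln\mu=\max F_--\max F_+ ,$$

which is nonpositive exactly when $t(\omega)\ge0$.

*Case 2. Question* (C). Introduce a scalar variable $z$ and take the $m+2$ inequalities

$$Ax\ge zb,\qquad 1+m(1-z)+t(x)\ge0,\qquad 1-t(x)\ge0 .$$

They imply $0\le z\le1+2/m\le2$ and $x\in zP$. They are strictly feasible with $z=1$. At a point $(z\tilde x,z)$ the potential is

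$$F(\tilde x)+m\ln z+\ln\big(1+m(1-z)+z\,t(\tilde x)\big)+\ln\big(1-z\,t(\tilde x)\big).$$

Let $\phi(t(\tilde x))$ be the maximum over $z$ of the last three terms. They form the logarithm of a product of $m+2$ positive numbers with sum $m+2$, so $\phi\le0$. Taking $z=1$ gives $\phi(\tau)\ge\ln(1-\tau^2)$. By Lemma 8, the value $\tau^*$ of $t(x)$ at the new center has the sign of $t(\omega)$. Also $|\tau^*|\le1/2$.

Take $x_0$ to be the origin. Its first $m$ transformed coordinates are $-1$, and its last is $\psi=\tau^*/(1-\tau^*)\le1$. The transformed coordinates add up to zero, so the remaining one is $m-\psi$. Hence

$$\sum_i\Psi_i(x_0)^2=m+m^2-2\psi(m-\psi).$$

With $\delta^2=m^2+m$, we have $x_0\in\Sigma(\delta)$ exactly when $\psi\ge0$, that is, when $t(\omega)\ge0$. ∎
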